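\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bP}{\overline\Phi}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}

\title{On Networks of Weakly Interacting Renewal-Type Processes:\\ an Exact Criterion for Size-Independent Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite networks of renewal-type components whose generalised intensities lie between two locally finite measures $\varphi\le Q$ and depend on the ages of all components. The law $\Phi$ with intensity $\varphi$ is assumed to have a finite mean and an absolutely continuous part, and the initial ages obey a tail condition which covers bounded ages. We ask when sufficiently weak interaction, in Dobrushin's sense, forces each component to approach stationarity in total variation at a rate independent of the size of the network. We prove that this happens if and only if the Lorden-type tail function $h(x)=\bP(x)+\int_x^\infty\bP(y)\,dy$ is integrable with respect to $Q-\varphi$. For regularly varying tails the rate is then $h(t)$, as for a single renewal process. If the integral diverges, arbitrarily weak interaction can produce bistability or oscillations in large networks. For additive interaction the criterion is Lorden's second-moment condition, and for proportional hazards it is an $x\log x$ condition. For additive interaction and decreasing hazard rates we also obtain a fully explicit bound.
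\end{abstract}

\section{Introduction}

Reliability systems and queueing networks consist of many components, and the failure or service intensity of one component usually depends on the state of the others. A convergence estimate for such a system is useful only if it remains meaningful when the number of components is large. Estimates of this kind are classical for weakly interacting components that forget their past exponentially fast. With general inter-renewal laws, a single long cycle can store a perturbation for a long time and pass it on to many other components, and it is not clear that any interaction is weak enough.

We settle this question within the two-sided comparison scheme of Kalimulina and Zverkina \cite{KZ}. The generalised intensity of each component lies between locally finite measures $\varphi\le Q$, and the law $\Phi$ with intensity $\varphi$ has a finite mean and an absolutely continuous part. Put $\bP=1-\Phi$ and
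\[
h(x):=\bP(x)+\int_x^\infty\bP(y)\,dy .
\]
Up to constants, this is the tail bound for the forward recurrence time obtained in \cite{KZ}. Our main result, Theorem~\ref{thm:main}, shows that the integral condition
\begin{equation}\tag{IC}\label{IC}
\int_{(0,\infty)}h(x)\,(Q-\varphi)(dx)<\infty
\end{equation}
is necessary and sufficient for the following property. In every finite network with sufficiently weak interaction, and for initial laws obeying a fixed tail bound, the law of any $n$ components is within $n\,w(t)$ of stationarity, where $w(t)\to0$ does not depend on the network. The components may be heterogeneous, their laws may have atoms, and there is no restriction on the interaction graph. Theorem~\ref{thm:rates} gives the optimal order $w=O(h)$ whenever $h(t)/h(2t)$ is bounded. Corollary~\ref{cor:infinite} extends the sufficiency part to countable networks when $Q-\varphi$ has a bounded density.

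The benchmarks show how the critical moment depends on the type of interaction. Let $\zeta$ have law $\Phi$. If $Q-\varphi$ is a positive multiple of Lebesgue measure, \eqref{IC} means that Lorden's constant $\E\zeta^2/\E\zeta$ is finite. Below this threshold, $N$ components with arbitrarily weak interaction can remember their initial state for a time $e^{cN}$. If $Q-\varphi$ is a positive multiple of $\varphi$, the threshold is $\E\zeta\log^+\zeta<\infty$.

Section~\ref{sec:classical} discusses earlier work. Section~\ref{sec:coupling} defines the networks and constructs the coupling. Section~\ref{sec:main} proves the criterion and the rates. The benchmarks are treated in Section~\ref{sec:examples} and summarised in Appendix~\ref{app}.

\section{Classical bounds and methods for systems of dependent components}\label{sec:classical}

\subsection{Lorden's inequality and the comparison scheme}

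For a renewal process with i.i.d.\ cycles distributed as $\zeta$, Lorden \cite{Lorden} proved that the mean forward recurrence time never exceeds $\E\zeta^2/\E\zeta$; see \cite{Chang,KK} for refinements. Polynomial convergence rates for queueing systems with state-dependent intensities were obtained by coupling in \cite{Ver,Zv}.

In \cite{KZ} a positive random variable has \emph{generalised intensity} $\lambda$ if its survival function is $e^{-\lambda((0,x])}$. For dependent cycles with marginal intensities between $\varphi$ and $Q$, and under a renewal-measure domination condition (RD), that paper bounds the tail of the forward recurrence time by a multiple of $h$. It deduces a total-variation estimate of order $1/t$, conditionally on a stationary version and on a trial coupling with a positive success probability. If all $N$ components of a network must coalesce in one trial, the natural lower bound on this probability is exponentially small in $N$.

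\subsection{Methods for many components}

Size-independent estimates under a summability condition on the influences go back to Dobrushin \cite{Dob}; see \cite[Chapter~I]{Liggett}. For age-dependent intensities, weak-interaction results are known for infinite systems of neurons \cite{GL} and for the mean-field time-elapsed equation \cite{PPS,MW,CY}. These works use intensities bounded away from zero at large ages, and hence exponential tails. Periodic solutions of that equation outside the weak regime appear in \cite{PPS}.

The closest heavy-tailed result known to us is due to Fontes, Mountford and Vares \cite[Theorem~1]{FMV}. They show by a branching argument that a finite second moment gives a subcritical phase for the contact process with renewal recoveries; on $\mathbb Z^d$ much less is needed \cite{FMUV}. There the renewal processes form an independent environment, whereas here the interaction changes the renewal epochs themselves. For additive interaction and decreasing hazard rates our problem reduces to theirs, and we use this in Proposition~\ref{prop:dfr}. In general we trace discrepancies backwards in time, in the spirit of disagreement percolation \cite{BM} and clans of ancestors \cite{FFG}.

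We use two standard facts. Throughout, $\|\mu-\mu'\|_{\TV}=\sup_E|\mu(E)-\mu'(E)|$.
\begin{itemize}
\item[(F1)] If $\mu$ is an absolutely continuous law, then $\|\mu^{*n}-\delta_y*\mu^{*n}\|_{\TV}\to0$ uniformly for bounded $y$; cf.\ \cite[Chapter~3]{Thorisson}. Indeed, $\mu*\mu$ has a uniform component, whose convolution powers are unimodal with maximal density tending to zero.
\item[(F2)] Let $\mathsf P_0$ be a uniformly ergodic Markov kernel with invariant law $\sigma_0$, and let $\mathsf R=\sum_{n\ge0}(\mathsf P_0^n-\mathbf 1\sigma_0)$. Every Markov kernel $\mathsf P$ close enough to $\mathsf P_0$ in operator norm has the unique invariant law $\sigma_0(I-(\mathsf P-\mathsf P_0)\mathsf R)^{-1}$; see \cite{Kartashov}.
\end{itemize}

\section{Coupling framework for networks via the backward recurrence times}\label{sec:coupling}

\subsection{Setting and assumptions}

Write
\[
\bP(x):=e^{-\varphi((0,x])},\qquad \overline G(x):=e^{-Q((0,x])},\qquad \chi:=Q-\varphi,\qquad X(x):=\chi((0,x]).
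\]
The following assumptions hold throughout the paper.
\begin{enumerate}
\item\label{A1} $\varphi\le Q$ are Borel measures on $(0,\infty)$, finite on bounded sets.
\item\label{A2} The density $\varphi^{\mathrm{ac}}$ of the absolutely continuous part of $\varphi$ is not a.e.\ zero.
\item\label{A3} $m:=\int_0^\infty\bP(x)\,dx<\infty$.
\end{enumerate}
Let $G=1-\overline G$ and $\Lambda:=\sum_{n\ge0}G^{*n}(1)\in[1,\infty)$.

\begin{definition}[Network and interaction strength]
A \emph{network} consists of a finite set $V$ and measurable functions $u_i:[0,\infty)^V\to[0,1]$, $i\in V$. It has \emph{strength at most $\gamma$} if there are $c_{ij}\ge0$ with $\sum_{j\ne i}c_{ij}\le\gamma$ for all $i$ and
\begin{equation}\label{eq:dob}
|u_i(x)-u_i(x')|\le\sum_{j\ne i}c_{ij}\mathbf 1\{x_j\ne x'_j\}\qquad\text{whenever }x_i=x_i'.
\end{equation}
\end{definition}

The dependence of $u_i$ on $x_i$ is unrestricted. The state $B(t)=(B_i(t))_{i\in V}$ is the right-continuous vector of ages, and component $i$ renews with generalised intensity $\varphi(da)+u_i(B(t-))\chi(da)$.

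Precisely, each cycle receives an independent Poisson random measure on $(0,\infty)\times[0,1]$ with mean $\varphi\otimes\delta_0+\chi\otimes\Leb$. A cycle of $i$ that began at time $s$ ends at the first time $t=s+a$ for which there is a point $(a,v)$ with $v\le u_i(B(t-))$. For the \emph{initial} cycle, $s=-B_i(0)$ and only points with $a>B_i(0)$ are used. The length of any later cycle lies between the age $\eta\sim G$ of its first point and the age $\zeta\sim\Phi$ of its first point with $v=0$. Hence there is no explosion, and $B$ is a Markov process. We denote its semigroup by $P_t$, and the total-variation distance between marginals on $A\subset V$ by $\|\cdot\|_A$.

\begin{definition}[Admissible initial laws]
Let $r_t(a):=\bP(a+t)/\bP(a)$ and $L\ge1$. A law $\nu$ on $[0,\infty)^V$ is \emph{$L$-admissible} if $\int r_t(x_i)\,\nu(dx)\le Lh(t)$ for all $i\in V$ and $t\ge0$.
\end{definition}

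For example, every law on $[0,R]^V$ is $1/\bP(R)$-admissible.

\subsection{Two one-component lemmas}

The first lemma adapts the tail estimate of \cite{KZ}. Condition (RD) is not needed, because here the intensity bounds hold conditionally on the past. Let $W_i(s)$ be the time from $s$ to the next renewal of $i$.

\begin{lemma}[Lorden-type tail bound]\label{lem:tail}
In any network, even with time-dependent $u_i$,
\[
\PP\{W_i(s)>t\}\le\E r_t(B_i(s))\le\E r_{s+t}(B_i(0))+\Lambda h(t).
\]
Consequently, $\nu P_s$ is $(L+\Lambda)$-admissible if $\nu$ is $L$-admissible, and stationary or time-periodic laws are $\Lambda$-admissible.
\end{lemma}

\begin{proof}
The middle term is the probability that the variable $\zeta$ of the cycle in progress at $s$ expires after time $s+t$. This gives the first inequality. The initial cycle contributes at most $\E r_{s+t}(B_i(0))$ to this probability. After the first renewal in a given unit interval, the cycle lengths dominate i.i.d.\ copies of $\eta$, so the mean number of renewals in that interval is at most $\Lambda$. Cycles beginning in $(s-l-1,s-l]$ therefore contribute at most $\Lambda\bP(t+l)$, and $\sum_{l\ge0}\bP(t+l)\le h(t)$. For the last assertion let $s\to\infty$, along multiples of the period if necessary.
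\end{proof}

\begin{lemma}[Uniform coupling of renewal sequences]\label{lem:free}
There are numbers $\varepsilon_K\to0$ as $K\to\infty$ with the following property. Let $F$ have intensity $\varphi+u\chi$ for a measurable $u:[0,\infty)\to[0,1]$, and let $s,s'\in[0,K/2]$. One can couple two i.i.d.\ sequences $(Z_l)$, $(Z_l')$ with law $F$, and find random indices $\tau,\tau'$, so that $Z_{\tau+l}=Z'_{\tau'+l}$ for all $l\ge1$ and
\[
\PP\{s+Z_1+\dots+Z_\tau=s'+Z_1'+\dots+Z'_{\tau'}\le K\}\ge1-\varepsilon_K .
\]
\end{lemma}

\begin{proof}
Every such $F$ dominates the fixed nonzero measure $\overline G(a)\varphi^{\mathrm{ac}}(a)\,da$. By (F1) and the binomial expansion, $\|F^{*n}-\delta_y*F^{*n}\|_{\TV}\to0$ uniformly in $F$ and in bounded $y$.

Suppose that $s\le s'$, and run the first sequence until its epochs pass $s'$. By Lemma~\ref{lem:tail}, the overshoot exceeds $y_0$ with probability at most $(1+\Lambda)h(y_0)$. Given the overshoot, couple the next $n$ terms with $Z_1',\dots,Z_n'$ so that the resulting epochs coincide with maximal probability. Continue both sequences with the same fresh terms. The epoch $s'+Z_1'+\dots+Z_n'$ exceeds $K$ with probability at most $2nm/K$. Now choose $y_0$, $n$ and $K$ large, in this order.
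\end{proof}

\subsection{Block coupling of two copies of a network}\label{subsec:construction}

Fix an integer $K\ge1$ and a network of strength at most $\gamma\in(0,1/2]$.

\paragraph{Plans and queries.}
Let $ae_i$ be the state with $i$th age $a$ and all other ages zero. Put
\[
\underline u_i(a):=\min\{(u_i(ae_i)-\gamma)^+,\,1-2\gamma\},\qquad q_i(x):=\frac{u_i(x)-\underline u_i(x_i)}{2\gamma}.
\]
By \eqref{eq:dob}, $0\le q_i\le1$. A point $(a,v)$ with $v\le\underline u_i(a)$ ends the cycle whatever the other ages are. Let $Z$ be the age of the first such point; it has intensity $\varphi+\underline u_i\chi$. Points with $\underline u_i(a)<v\le\underline u_i(a)+2\gamma$ are called \emph{queries}, and the remaining points have no effect. The ages of the queries form a Poisson measure with mean $2\gamma\chi$, independent of $Z$. A query met at time $t$ ends the cycle if a fresh uniform variable is at most $q_i(B(t-))$.

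Give each query an independent \emph{label}, equal to $j\ne i$ with probability $c_{ij}/(2\gamma)$ and to $i$ otherwise. A \emph{plan} consists of $Z$ and the labelled queries.

\paragraph{Lists.}
We construct two copies $B,B'$ with given initial laws. The initial cycles receive independent plans, restricted to ages beyond the initial ones. For $n\ge1$, \emph{block $n$} is the interval $((n-1)K,nK]$. At time $(n-1)K$ we draw, for each $i$, two lists of i.i.d.\ plans, one for each copy. Cycles of $i$ that begin in block $n$ take their plans from these lists, in order. The pair of lists is called the \emph{bundle} $(i,n)$. Given the past, bundles of different components are independent.

Each component is either \emph{merged} or \emph{split}, and its status is right-continuous. At time $0$ all components are split. The joint law of the two lists depends on the situation at time $(n-1)K$.
\begin{itemize}
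\item If $i$ is merged, the lists are identical.
\item If $i$ is split and the variables $Z$ of both current cycles expire within time $K/2$, we make an \emph{attempt}. The two $Z$-sequences are coupled by Lemma~\ref{lem:free}, with $s,s'$ the remaining times. Queries are attached independently, and plans after the indices $\tau,\tau'$ are shared. The attempt \emph{fails} if the event in that lemma does not occur.
\item Otherwise the lists are independent.
\end{itemize}
A merged component becomes split when it renews in exactly one copy. A split component can become merged only at a time $nK$. It does so if it was split at $(n-1)K$ and its two cycles at time $nK$ began at the same instant of block $n$ and share their plan. Thus a merged component has the same age and plan in both copies.

\paragraph{Answers to queries.}
Queries of a split component are answered with fresh independent uniform variables. Consider a query of a merged component $i$, with left limits $x,x'$ of the two states. By \eqref{eq:dob}, the numbers $q_i(x)$ and $q_i(x')$ lie in a closed subinterval of $[0,1]$ of length
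\[
\sum_{j\ne i}\frac{c_{ij}}{2\gamma}\mathbf 1\{x_j\ne x_j'\}.
\]
If the label $j$ satisfies $x_j\ne x_j'$, draw a variable uniformly from this interval; otherwise draw it uniformly from the complement. Both copies use this variable. Their answers can differ only if $x_j\ne x_j'$.

A label is inspected at most once and plays no role before that. Hence the variable just drawn is uniform on $[0,1]$, given the unlabelled lists drawn so far and all earlier answers. It follows that each copy has the law of the network.

\subsection{The coupling estimate}

Put $U:=\Lambda K$ and
\[
p_0=p_1:=\varepsilon_K+2U\bigl(\bP(K/2)+2\gamma X(K)\bigr),\qquad p_l:=2U\bP((l-1)K)\quad(l\ge2).
\]
For $1\le b\le n$, with $y=(n-b-1)^+K$, put
\[
g(n,b):=2\gamma U\int_{(0,bK]}\bP(a+y)\,\chi(da)+\gamma U^2X(K)\bP(y).
\]
Finally, for sequences indexed by $n\ge0$, define
\[
(\mathcal Kf)(n):=\sum_{b=1}^n\bigl(p_{n-b}+g(n,b)\bigr)\bigl(f(b-1)+f(b)\bigr),\qquad f_0(n):=h((n-1)^+K).
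\]

\begin{proposition}[Size-independent coupling estimate]\label{prop:coupling}
For $L$-admissible laws $\nu,\nu'$, every $A\subset V$ and every $n\ge0$,
\[
\|\nu P_{nK}-\nu'P_{nK}\|_A\le2L|A|\sum_{r\ge0}(\mathcal K^rf_0)(n).
\]
\end{proposition}

\begin{proof}
It suffices to bound the probability that a given component is split at time $nK$ by $2L\sum_r(\mathcal K^rf_0)(n)$.

\emph{Step 1: events attached to bundles.}
For a plan, let $\eta'$ be the minimum of $Z$ and the age of the first query. It is stochastically larger than $\eta$. Call the $l$th plan of a list \emph{usable} if $\eta'_1+\dots+\eta'_{l-1}\le K$. Every plan actually used is usable. Usability depends only on the earlier plans of the list, and a list has on average at most $U$ usable plans.

A bundle is \emph{bad} if it is drawn in a failed attempt, or if one of its usable plans has $Z>K/2$ or a query at an age at most $K$. We use three kinds of events.
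\begin{itemize}
\item $\mathsf S(i,n)$ occurs if $n=0$, or if the variable $Z$ of one of the two initial cycles of $i$ expires after time $(n-1)K$.
\item $\mathsf C(i,b,n)$ is defined for $1\le b\le n$. If $n-b\le1$, it says that the bundle $(i,b)$ is bad. If $n-b\ge2$, it says that this bundle has a usable plan with $Z>(n-b-1)K$.
\item $\mathsf T(i,b,n_0,n,j)$ is defined for $1\le b\le n_0\le n$ and $j\ne i$. Let $y=(n-n_0-1)^+K$ and $J_d=\{a>0:|a-dK|<K\}$. The event says that the first list of $(i,b)$ has a usable plan with a query labelled $j$ at an age $a\in J_{n_0-b}$, and that either this plan has $Z>a+y$, or $b=n_0$ and a later usable plan of the list has $Z>y$.
\end{itemize}
Admissibility gives $\PP(\mathsf S(i,n))\le2Lf_0(n)$. Now condition on everything drawn before the bundles of block $b$, including all earlier labels. A union bound over usable plans shows that $\mathsf C(i,b,n)$ has conditional probability at most $p_{n-b}$. Likewise, $\mathsf T(i,b,n_0,n,j)$ has conditional probability at most
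\begin{equation}\label{eq:T}
c_{ij}U\int_{J_{n_0-b}}\bP(a+y)\,\chi(da)+\mathbf 1\{b=n_0\}\,c_{ij}U^2X(K)\bP(y).
\end{equation}
For the second term we sum over pairs $l<l'$, and keep only the conditions that plan $l$ is usable and has the query, that $\eta'_{l+1}+\dots+\eta'_{l'-1}\le K$, and that $Z_{l'}>y$. Each age lies in at most two sets $J_d$, and $J_{n_0-b}\subset(0,n_0K]$. So the sum of \eqref{eq:T} over $b$ and $j$ is at most $g(n,n_0)$.

\emph{Step 2: why a component stays split.}
Suppose that $i$ is split at both $(n-1)K$ and $nK$. Call its two cycles in progress at $(n-1)K$ \emph{incoming}, and suppose that neither is initial. We claim that $\mathsf C(i,b,n)$ holds either for $b=n$ or for a block $b$ in which an incoming cycle began.

If an incoming cycle began in a block $b\le n-2$, it has $Z>(n-b-1)K$, as required. Otherwise both began in block $n-1$. If neither $(i,n-1)$ nor $(i,n)$ were bad, a successful attempt would be made and $i$ would meet no query during block $n$. Then $i$ would be merged at $nK$. This proves the claim.

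\emph{Step 3: tracing backwards.}
A \emph{position} is a pair $(i,n)$ such that $i$ is split at $nK$. Its \emph{period} is the maximal time interval containing $nK$ on which $i$ is split. Let $s$ be the start of this period. If $s=0$, put $n_0=b_0=0$.

If $s>0$, let $n_0$ be the block containing $s$. Just before $s$ the two copies of $i$ were in a common cycle, the \emph{parent}, which began in a block $b_0$ with $1\le b_0\le n_0$. At time $s$ the parent met a query with different answers, at an age $a\in J_{n_0-b_0}$ with $a<Z$. The label $j\ne i$ of this query is a component that was split just before $s$. Also, $i$ was merged at $(n_0-1)K$, so the two lists of $(i,n_0)$ are identical.

From $(i,n)$ we proceed by one of three rules.
\begin{enumerate}
\item[(a)] Suppose that $n=0$, or that $s=0$ and an incoming cycle is initial. Record $\mathsf S(i,n)$ and stop.

\item[(b)] Suppose that $s>0$, and that either $n=n_0$, or $n>n_0$ and an incoming cycle began in block $b_0$. Then $\mathsf T(i,b_0,n_0,n,j)$ holds. Indeed, if $n=n_0$ or the parent is incoming, the parent has $Z>a+y$. Otherwise that incoming cycle began at or after $s$. Then $b_0=n_0$, and its plan comes later in the list and has $Z>y$.

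Record this event and pass to the period of $j$ in progress just before $s$. If this period contains $(n_0-1)K$, move to $(j,n_0-1)$. If not, it started in block $n_0$, so by the merging rule it contains $n_0K$. In that case move to $(j,n_0)$.

\item[(c)] In all other cases $n>n_0$, and both incoming cycles began in blocks numbered at least $\max\{n_0,b_0+1\}$. By Step~2, $\mathsf C(i,b,n)$ holds for some $b$ with $\max\{n_0,b_0+1\}\le b\le n$. Record it and move to $(i,\max\{b-1,n_0\})$, which has the same period.
\end{enumerate}

Within one period the block numbers of the recorded bundles strictly decrease. This is clear when rule (c) moves to $b-1$. When it moves to $n_0=b$, the next bundle has number $b_0<b$. The starting times of successive periods also strictly decrease. Since only finitely many periods start in a bounded time interval, the procedure stops.

No bundle is recorded twice. To see this, consider two different periods of the same component. The earlier one ends at a time $n_*K$, and its recorded bundles have numbers below $n_*$. At time $n_*K$ the common cycle has begun in block $n_*$. The parent of the later period is this cycle or a subsequent one, so the bundles recorded in the later period have numbers at least $n_*$.

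\emph{Step 4: summation.}
Fix a possible record. Its events concern distinct bundles, apart from the last event, which concerns the initial cycles. Condition successively on the past, starting from the latest block, and use the conditional independence of bundles in one block. The probability that all these events occur is then at most the product of the bounds in Step~1.

We sum these products over all sequences of moves, dropping the requirement of distinctness. A move (c) from level $n$ to $b-1$ or $b$ has weight $p_{n-b}$. Moves (b) to $n_0-1$ or $n_0$ have total weight at most $g(n,n_0)$ for each of the two levels. These bounds do not depend on the component. Records with $r$ moves therefore contribute at most $2L(\mathcal K^rf_0)(n)$.
\end{proof}

\begin{remark}[Why a second moment is not always needed]
A long cycle carries a discrepancy only if it begins while its component is split, or if one of its own queries causes the split. A cycle of length $x$ is thus exposed to the other components in proportion to $X(x)$, which may be much smaller than $x$.
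\end{remark}

\section{The integral criterion and its consequences}\label{sec:main}

By Tonelli's theorem, the integral in \eqref{IC} equals $I_1+I_2$, where
\[
I_1:=\int\bP(x)\,\chi(dx),\qquad I_2:=\int_0^\infty\bP(x)X(x)\,dx=\int_0^\infty\bP(x)\log\frac{\bP(x)}{\overline G(x)}\,dx .
\]
The divergence of each term produces its own obstruction.

\subsection{Bistability}

For $v\in[0,1]$, let $\pi_v(da):=m_v^{-1}\bP(a)e^{-vX(a)}\,da$ be the equilibrium age law for the intensity $\varphi+v\chi$. Here $m_v$ is the normalising constant.

\begin{lemma}[Exponentially long memory]\label{lem:bistable}
Let $\gamma>0$. Suppose that
\begin{equation}\label{eq:gain}
\gamma(\pi_v\psi-\pi_0\psi)>v
\end{equation}
for some $v\in(0,1]$ and some nonincreasing Lipschitz function $\psi:[0,\infty)\to[0,1]$. Then there are $c>0$ and, for all large $N$, a network on $\{1,\dots,N\}$ of strength at most $\gamma$ such that
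\[
\|\pi_0^{\otimes N}P_t-\pi_v^{\otimes N}P_t\|_{\{1\}}\ge c,\qquad0\le t\le e^{cN}.
\]
If $I_2=\infty$, such $v$ and $\psi$ exist for every $\gamma>0$.
\end{lemma}

\begin{proof}
Define $\varepsilon>0$ by $\gamma(\pi_v\psi-\pi_0\psi-4\varepsilon)=v$. Let $f$ equal $0$ up to $\pi_0\psi+2\varepsilon$, equal $v$ from $\pi_v\psi-2\varepsilon$ on, and have slope $\gamma$ in between. The network $u_i(x)=f(N^{-1}\sum_j\psi(x_j))$ satisfies \eqref{eq:dob} with $c_{ij}=\gamma/N$.

Fix $v'\in\{0,v\}$ and consider $N$ independent stationary components $\widetilde B_j$ with $u\equiv v'$. By Hoeffding's inequality, the average of the $\psi(\widetilde B_j(t))$ at a given time is within $\varepsilon$ of $\pi_{v'}\psi$, except with probability $2e^{-2N\varepsilon^2}$. This average plus $t\operatorname{Lip}\psi$ is nondecreasing in $t$. Take a union bound over a grid of mesh $\varepsilon/\operatorname{Lip}\psi$. With probability tending to one, the average stays within $2\varepsilon$ of $\pi_{v'}\psi$ up to time $e^{N\varepsilon^2}$.

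On this event, the network with the same initial ages and Poisson measures coincides with $\widetilde B$ up to that time. Thus the law of $B_1(t)$ is within $o(1)$ of $\pi_{v'}$, uniformly for $t\le e^{N\varepsilon^2}$. Since $\pi_0\ne\pi_v$, the first assertion follows.

For $\psi(a)=(1-a)^+$ we have $\pi_v\psi\ge e^{-vX(1)}(m_0/m_v)\pi_0\psi$. By monotone convergence, $(m_0-m_v)/v\to I_2$ as $v\downarrow0$. If $I_2=\infty$, then $(\pi_v\psi-\pi_0\psi)/v\to\infty$.
\end{proof}

\subsection{Oscillations}

\begin{lemma}[Self-sustained oscillations]\label{lem:osc}
Let $I_1=\infty$ and $\gamma>0$. There are $c>0$, $\Lambda$-admissible laws $\mu,\mu'$ on $[0,\infty)$, and networks on $\{1,\dots,N\}$ of strength at most $\gamma$, such that
\[
\liminf_{N\to\infty}\|\mu^{\otimes N}P_t-(\mu')^{\otimes N}P_t\|_{\{1\}}\ge c\qquad\text{for every }t\ge0 .
\]
\end{lemma}

\begin{proof}
We show that one component strongly amplifies a periodic input of a suitable frequency, and then feed the output back.

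Let $M$ be large. Choose $a_0$ with $\int_{(0,a_0]}\bP\,d\chi\ge2M$, and $v\in(0,1/2]$ with $e^{-vX(a_0)}\ge1/2$. Let $\chi_0$ be the restriction of $\chi$ to $(0,a_0]$, and let $\xi$ have the law $F$ with intensity $\varphi+v\chi_0$. Then $\int\overline F\,d\chi_0\ge M$. The averages over $\omega\in[2\pi,\Omega]$ of
\[
d(\omega):=\frac12\int\E\bigl[1-e^{\ii\omega(\xi-y)};\,\xi>y\bigr]\,\chi_0(dy)
\]
tend to $\frac12\int\overline F\,d\chi_0$ as $\Omega\to\infty$. Fix $\omega\ge2\pi$ with $|d(\omega)|\ge M/3$.

\emph{Step 1: the periodic regime.}
For complex $z$ with $|z|<v$, consider a single component with
\[
u(t,a)=\bigl(v+\re(ze^{\ii\omega t})\bigr)\mathbf 1\{a\le a_0\}.
\]
A cycle beginning at time $s$ has survival function $S(ze^{\ii\omega s},\cdot)$, where
\[
S(z,a):=\overline F(a)e^{-\re(zY(a))},\qquad Y(a):=\int_{(0,a]}e^{\ii\omega y}\chi_0(dy).
\]
The renewal epochs modulo $2\pi/\omega$ form a Markov chain on a circle. Since $Y$ has bounded variation, its kernel is continuously differentiable in $(\re z,\operatorname{Im}z)$ in operator norm. For $z=0$ the chain is a random walk with an absolutely continuous component, so it is uniformly ergodic.

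By (F2), for small $z$ there is a unique invariant law $\sigma_z$, which is $C^1$ in $z$ in total variation, and $\sigma_0$ is uniform. By uniqueness, $\sigma_{ze^{\ii\omega t}}$ is $\sigma_z$ rotated by $-t$. This rotation is continuous in total variation, so $\sigma_z$ has no atoms.

Let $\Sigma_z$ be the periodic extension of $\sigma_z$ to $\mathbb R$, scaled so that $S(ze^{\ii\omega s},-s)\Sigma_z(ds)$ is a probability measure on $(-\infty,0]$. Let $\mu_z$ be the law of $-s$ under this measure. The scaling factor is $C^1$ in $z$, because $Y$ is bounded and $\E\xi<\infty$. Also $\Sigma_0=\Leb/\E\xi$.

Start the component from $\mu_z$. By invariance of $\sigma_z$, the restriction of $\Sigma_z$ to $(0,\infty)$ solves the renewal equation for the mean measure of its renewal epochs. This equation has only one locally finite solution, since the cycle lengths dominate i.i.d.\ copies of $\eta$. Hence the age at time $t$ has law $\mu_{ze^{\ii\omega t}}$. By Lemma~\ref{lem:tail}, $\mu_z$ is $\Lambda$-admissible.

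\emph{Step 2: amplification.}
The law with survival function $S(z,\cdot)$ has at $\omega$ the characteristic function
\[
\phi(z)=1+\ii\omega\int_0^\infty e^{\ii\omega a}S(z,a)\,da=\phi(0)+d'z+d(\omega)\bar z+O(|z|^2)
\]
for some constant $d'$. The coefficient of $\bar z$ is $-\frac{\ii\omega}2\int e^{\ii\omega a}\overline F(a)\overline{Y(a)}\,da$, which equals $d(\omega)$ by Fubini's theorem.

Put $\hat\sigma_z=\int e^{\ii\omega s}\sigma_z(ds)$. Invariance gives $\hat\sigma_z=\int e^{\ii\omega s}\phi(ze^{\ii\omega s})\,\sigma_z(ds)$. Since $\int e^{2\ii\omega s}\sigma_z(ds)=O(|z|)$, we obtain
\[
(1-\phi(0))\hat\sigma_z=d(\omega)\bar z+O(|z|^2),\qquad\text{so}\qquad|\hat\sigma_z|\ge\frac M6|z|-O(|z|^2).
\]
Choose $\tau\in[1,2]$ to be a multiple of $2\pi/\omega$, and put
\[
\Psi(a):=\frac{e^{-\ii\omega a}}{\overline F(a)}\mathbf 1\{a<\tau\},\qquad
\Gamma(z):=\mu_z\Psi=\int_{(-\tau,0]}e^{\ii\omega s}e^{-\re(ze^{\ii\omega s}Y(-s))}\,\Sigma_z(ds).
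\]
Then $|\Psi|\le1/\overline G(2)$, the map $\Gamma$ is $C^1$, and $\Gamma(0)=0$. We have $|Y|\le X(2)$ on $[0,2]$ and $\Sigma_0((-\tau,0])\ge1/m$. Therefore
\[
|\Gamma(z)|\ge m^{-1}\bigl(M/6-X(2)\bigr)|z|-o(|z|).
\]
If $M$ is large enough, the inverse function theorem gives an inverse of $\Gamma$ near $0$ with Lipschitz constant at most $\gamma\overline G(2)/2$. Extend $v+\re\Gamma^{-1}$ to a function $f:\mathbb C\to[0,1]$ with this Lipschitz constant, and define
\[
u_i(x):=\mathbf 1\{x_i\le a_0\}\,f\Bigl(\frac1N\sum_j\Psi(x_j)\Bigr).
\]
This network has strength at most $\gamma$, and $f(\Gamma(ze^{\ii\omega t}))=v+\re(ze^{\ii\omega t})$ for small $z$.

\emph{Step 3: the limit $N\to\infty$.}
We use the usual coupling for propagation of chaos \cite{Sznitman}. Fix $T<\infty$ and a small $z$. Let $\widetilde B_1,\dots,\widetilde B_N$ be independent copies of the periodic component. Run the network with the same initial ages and Poisson measures. Let $\Delta(t)$ be the fraction of components whose two paths have separated by time $t$, and put
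\[
e_N(t):=\operatorname{Lip}f\cdot\sup_{0<s\le t}\Bigl|\frac1N\sum_j\Psi(\widetilde B_j(s-))-\Gamma(ze^{\ii\omega s})\Bigr| .
\]
The summands are i.i.d.\ processes with integrable total variation on $(0,T]$. Their mean is $\Gamma(ze^{\ii\omega s})$, because $\Sigma_z$ has no atoms. The Glivenko--Cantelli argument for monotone processes gives $e_N(T)\to0$ in probability.

Let $R(t)$ be the average over $j$ of the $\chi_0$-mass traversed by the age of $\widetilde B_j$ during $(0,t]$. This process is predictable and nondecreasing, and $\E R(T)\le X(a_0)(1+\Lambda(T+1))$. For a component that has not yet separated, the two values of $u$ differ by at most $\gamma\Delta(t-)+e_N(t)$.

For $\varepsilon>0$ put $\Delta_\varepsilon(t)=\int_{(0,t]}\mathbf 1\{e_N(s)\le\gamma\varepsilon\}\,d\Delta(s)$. Its compensator is dominated, as a measure, by $\gamma(\Delta_\varepsilon(t-)+\varepsilon)\,dR(t)$. Hence $(\Delta_\varepsilon+\varepsilon)e^{-\gamma R}$ is a supermartingale, and
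\[
\E\bigl[\Delta(T)e^{-\gamma R(T)};\,e_N(T)\le\gamma\varepsilon\bigr]\le\varepsilon .
\]
Since $R(T)$ is tight, $\Delta\le1$, and $\varepsilon$ is arbitrary, $\E\Delta(T)\to0$. By exchangeability, the law of $B_1(T)$ tends to $\mu_{ze^{\ii\omega T}}$ in total variation.

Take $\mu=\mu_z$ with a small $z\ne0$, and $\mu'=\mu_0$. The means of the bounded function $\Psi$ under the two limits differ by $|\Gamma(ze^{\ii\omega T})|$, which is bounded away from zero uniformly in $T$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Criterion for size-independent convergence]\label{thm:main}
Under Assumptions~\ref{A1}--\ref{A3}, the following are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{IC} holds.
\item[(ii)] There are $\gamma_0>0$ and a function $w(t)\to0$, depending only on $\varphi$ and $Q$, such that every finite network of strength at most $\gamma_0$ has a unique stationary law $\Pi$, and
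\begin{equation}\label{eq:main}
\|\nu P_t-\Pi\|_A\le L\,|A|\,w(t)
\end{equation}
for all $t\ge0$, $A\subset V$, $L\ge1$ and $L$-admissible $\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (ii) holds, the one-component marginals from two $\Lambda$-admissible initial laws are within $2\Lambda w(t)$ of each other. Lemmas~\ref{lem:bistable} and~\ref{lem:osc} with $\gamma=\gamma_0$ then force $I_2<\infty$ and $I_1<\infty$.

Assume (i). The function $\rho(y):=\int\bP(a+y)\,\chi(da)$ is nonincreasing, with $\rho(0)=I_1$ and $\int_0^\infty\rho=I_2$. We have $g(n,b)\le g_{n-b}$, where
\[
g_l:=2\gamma U\rho((l-1)^+K)+\gamma U^2X(K)\bP((l-1)^+K).
\]
Thus $\mathcal Kf\le\kappa*f$ for $f\ge0$, with $\kappa_l:=p_l+g_l+p_{l-1}+g_{l-1}$ and $p_{-1}=g_{-1}=0$. Moreover,
\begin{align*}
\sum_lp_l&\le2\varepsilon_K+4\Lambda K\bP(K/2)+4\Lambda\int_{K/2}^\infty\bP(x)\,dx+8\gamma UX(K),\\
\sum_lg_l&\le2\gamma U(2I_1+I_2)+\gamma U^2X(K)(2+m).
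\end{align*}
Since $m<\infty$, the terms without $\gamma$ tend to zero as $K\to\infty$. Choosing first $K$ and then $\gamma=\gamma_0\le1/2$, we can make $\sum_l\kappa_l$ as small as we wish. We require $\sum_l\kappa_l\le1/2$. The sequence $f_0$ is bounded by $h(0)$ and tends to zero. Hence
\[
f_\infty:=\sum_{r\ge0}\mathcal K^rf_0\le\sum_{r\ge0}\kappa^{*r}*f_0
\]
is bounded by $2h(0)$, and it tends to zero by dominated convergence.

Let $\nu,\nu'$ be $L$-admissible, $t'\ge t$, and $n=\lfloor t/K\rfloor$. Apply Proposition~\ref{prop:coupling} to $\nu P_{t-nK}$ and $\nu'P_{t'-nK}$, which are $(L+\Lambda)$-admissible. This gives
\begin{equation}\label{eq:cauchy}
\|\nu P_t-\nu'P_{t'}\|_A\le L|A|w(t),\qquad w(t):=2(1+\Lambda)f_\infty(\lfloor t/K\rfloor).
\end{equation}
Taking $A=V$ shows that $\nu P_t$ converges in total variation to a law $\Pi$ that does not depend on $\nu$. This law is stationary. It is the only one, because stationary laws are admissible. Letting $t'\to\infty$ proves \eqref{eq:main}.
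\end{proof}

\subsection{Consequences for convergence rates and infinite networks}

\begin{theorem}[Rates]\label{thm:rates}
Let Assumptions~\ref{A1}--\ref{A3} hold. In Theorem~\ref{thm:main} one can choose $\gamma_0$ and $w$ as follows.
\begin{enumerate}
\item If \eqref{IC} holds and $h(t)\le Dh(2t)$ for some $D$ and all $t$, then $w(t)=O(h(t))$.
\item Suppose that $Q\le C(\varphi+\Leb)$ for some $C$, and that $\E\zeta^k<\infty$ for some $k\ge2$. Then \eqref{IC} holds and $w(t)=O(t^{1-k})$. If in addition $\zeta$ has an exponential moment, $w$ decays exponentially.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Choose $K$ and $\gamma$ so that $\sum_l\kappa_l\le1/(4D)$. The constants below may depend on $K$, but not on $\gamma\le1/2$. Put $h_n=h(nK)$ and $f_{r+1}=f_0+\mathcal Kf_r$, so that $f_r\uparrow f_\infty\le2h(0)$. Suppose that $f_r(n)\le Mh_n$ for all $n$.

In $(\mathcal Kf_r)(n)$, the terms with $b-1\ge n/2$ contribute at most $Mh_n/4$. For the other terms we use
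\begin{gather*}
p_{n-b}+g(n,b)\le C\,\bP((n-b-1)^+K)\bigl(1+\gamma X(bK)\bigr),\\
f_r(b-1)+f_r(b)\le C\min\{1,Mh_b\},\qquad X(bK)h_b\le\int h\,d\chi .
\end{gather*}
Their total is at most
\[
C'(1+\gamma M)\sum_{l>n/2-1}\bP((l-1)^+K)\le C_1(1+\gamma M)h_n ,
\]
by the definition of $h$ and the doubling property. Enlarge $C_1$ so that $f_0(n)\le C_1h_n$. Take $M=4C_1$, and decrease $\gamma$ so that $C_1\gamma\le1/4$. Then $f_{r+1}(n)\le Mh_n$, and induction gives $f_\infty(n)\le Mh_n$.

(2) We have
\[
\int\bP(a+y)\,\varphi(da)\le\int_0^\infty\min\{e^{-s},\bP(y)\}\,ds=\bP(y)\log\frac e{\bP(y)}.
\]
Hence $\rho(y)\le C\int_y^\infty\bP+C\bP(y)\log(e/\bP(y))$. It follows that \eqref{IC} holds, and that $\kappa_l$ and $f_0(l)$ are summable and $O(l^{1-k})$. Among $r+1$ indices with sum $n$, one is at least $n/(r+1)$. Therefore $(\kappa^{*r}*f_0)(n)\le C'(r+1)^k2^{-r}n^{1-k}$, and we sum over $r$.

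With an exponential moment, $\kappa$ and $f_0$ decay exponentially. Then $\sum_l\kappa_le^{cl}<1$ for small $c>0$, which gives the last assertion.
\end{proof}

\begin{remark}[Sharpness of the rate]\label{rem:sharp}
For independent components with $u_i\equiv0$, all started new, the distance in \eqref{eq:main} is at least $1-\pi_0([0,t])^{|A|}$. Under the doubling condition, $h(t)\le Dh(2t)\le2Dm\,\pi_0((t,\infty))$ for $t\ge1$. So the order $\min\{1,|A|h(t)\}$ cannot be improved.
\end{remark}

\begin{corollary}[Countable networks]\label{cor:infinite}
Suppose that \eqref{IC} holds and that $\chi$ has a bounded density. A network on a countable set $V$ of strength at most $\gamma_0$ defines a Markov process with a unique stationary law, and \eqref{eq:main} holds for all finite $A$.
\end{corollary}

\begin{proof}
Let the density $\chi'$ be at most $C_0$. Drive each component by its sequence of variables $\zeta$ and by a Poisson clock of rate $C_0$ with uniform marks. A ring causes a renewal if its mark is at most $u_i(B(t-))\chi'(B_i(t-))/C_0$. For finite sets $V_n\uparrow V$, define truncated networks by setting the ages outside $V_n$ to zero.

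Let $d_i(t)$ be the supremum, over initial states, of the probability that truncations $n$ and $n'$ differ at $i$ by time $t$. For $i\in V_n\cap V_{n'}$,
\[
d_i(t)\le C_0\sum_{j\ne i}c_{ij}\int_0^td_j(s)\,ds .
\]
Fatou's and Gronwall's lemmas give $\sup_i\limsup_{n,n'\to\infty}d_i(t)=0$. So the truncations converge. The limit follows the network dynamics by \eqref{eq:dob}, and the same inequality gives pathwise uniqueness.

Lemma~\ref{lem:tail} and \eqref{eq:cauchy} pass to the limit. The finite-dimensional marginals therefore converge in total variation to those of a law $\Pi$. If $f$ is bounded and depends on finitely many coordinates, then $P_tf$ is a uniform limit of such functions. Hence $\Pi$ is stationary. Uniqueness again follows from the admissibility of stationary laws.
\end{proof}

\section{Illustrative examples and comparison with classical bounds}\label{sec:examples}

\subsection{Additive interaction and Lorden's constant}

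Let $Q=\varphi+\beta\Leb$ with $\beta>0$. The integral in \eqref{IC} equals $\beta(\E\zeta+\frac12\E\zeta^2)$, so the criterion is $\E\zeta^2<\infty$. For decreasing hazard rates the constants can be made explicit. Put
\[
\overline H(t):=\pi_0((t,\infty)),\qquad\ell:=\int_0^\infty\overline H(t)\,dt=\frac{\E\zeta^2}{2\E\zeta},\qquad\ell_*:=\int_\ell^\infty\overline H(t)\,dt .
\]
Call an initial law \emph{young} if it is stochastically dominated by $\pi_0^{\otimes V}$. An example is the state in which all components are new. The next proof combines the monotone coupling of Brown \cite{Brown} with the branching idea of \cite{FMV}.

\begin{proposition}[Explicit bound]\label{prop:dfr}
Let $\varphi$ have a nonincreasing density, let $Q=\varphi+\beta\Leb$, and let $\ell<\infty$.
\begin{enumerate}
\item If $\beta\gamma\ell<1$, every finite network of strength at most $\gamma$ has a stationary law $\Pi$ such that, for every young $\nu$,
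\[
\|\nu P_t-\Pi\|_A\le\frac{|A|\,\ell}{(1-\beta\gamma\ell)^2\,t},\qquad t>0 .
\]
\item If $\beta\gamma\ell_*>1$, the conclusion of Lemma~\ref{lem:bistable} holds, and its two initial laws are young.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Take two young copies, and independent stationary renewal processes $\mathcal R_i$ with law $\Phi$ whose initial ages dominate those of both copies. At each $i$, drive the $\varphi$-renewals of all three by one planar Poisson process: a point $(t,y)$ causes a renewal at age $a$ if $y\le\varphi^{\mathrm{ac}}(a)$. The domination persists, and both copies renew at every point of $\mathcal R_i$ after time $0$.

Generate the other renewals by clocks of rate $\beta(1+\gamma)$, with label $j$ having probability $c_{ij}/(1+\gamma)$. Answer the rings as in Subsection~\ref{subsec:construction}, with $u_i/(1+\gamma)$ in place of $q_i$. Rings of $i$ with label $j$ form a Poisson process of \emph{arrows} $j\to i$ of rate $\beta c_{ij}$. If the ages at $i$ differ at time $t$, there is a path from time $0$ to $(i,t)$ that moves forward in time, jumps along arrows, and avoids the points of the $\mathcal R_j$. Let $p(t)$ be the maximum over $i$ of the probability that such a path exists.

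Extend $\mathcal R_i$ to negative times, and let $\sigma$ be its last point before $t$. If $\sigma>0$, the path first enters $\{i\}\times(\sigma,t]$ along an arrow $j\to i$ at some time $s$. Given $\sigma$, the earlier points of $\mathcal R_i$, read backwards, form an ordinary renewal process. By the same monotone coupling, this process can be made to contain a stationary one. So the conditional probability of a path to $(j,s)$ that does not use $i$ after $\sigma$ is at most $p(s)$. Summing over arrows gives
\[
p(t)\le\overline H(t)+\beta\gamma\int_0^t\overline H(t-s)p(s)\,ds .
\]
Thus $p\le\sum_{r\ge0}(\beta\gamma)^r\overline H^{*(r+1)}$, with convolution of functions. Since $s\overline H(s)\le\ell$, we have $t\overline H^{*(r+1)}(t)\le(r+1)\ell^{r+1}$. Hence $tp(t)\le\ell(1-\beta\gamma\ell)^{-2}$. Each $\nu P_s$ is young, so we conclude as after \eqref{eq:cauchy}.

(2) The right derivative of $\pi_v\psi$ at $v=0$ is $\beta\int\psi(a)(\ell-a)\,\pi_0(da)$. It tends to $\beta\ell_*$ as $\psi$ approaches $\mathbf 1_{[0,\ell]}$, so \eqref{eq:gain} holds for suitable $\psi$ and $v$. The density $d\pi_v/d\pi_0$ is decreasing, so $\pi_v^{\otimes N}$ is young.
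\end{proof}

\subsection{Proportional hazards}

Let $Q=(1+\beta)\varphi$ with $\beta>0$. Then $I_1\le\beta$ and $I_2=\beta\int\bP\log(1/\bP)\,dx$. Markov's inequality gives $\log(1/\bP(x))\ge\log(x/m)$. In the other direction, comparing $\bP(x)$ with $x^{-2}$ gives
\[
\bP(x)\log\frac1{\bP(x)}\le2\bigl(\bP(x)+x^{-2}\bigr)\log x,\qquad x\ge2 .
\]
Hence \eqref{IC} is equivalent to $\E\zeta\log^+\zeta<\infty$. In particular, size-independent convergence can hold although Lorden's constant is infinite.

\subsection{Benchmark heavy-tailed model: Pareto cycles}

Let $\bP(x)=(1+x/b)^{-\alpha}$ with $b>0$ and $\alpha>1$, and let $\chi(dx)=\beta(1+x/b)^\theta dx$ with $\beta>0$ and $\theta\ge-1$. Then $h(t)$ has order $t^{1-\alpha}$, and \eqref{IC} means $\alpha>2+\theta$.

In this case, an entire network of $N$ components with strength at most $\gamma_0$, started new, is within $1/4$ of stationarity after a time $O(N^{1/(\alpha-1)})$. This order is optimal by Remark~\ref{rem:sharp}. If $1<\alpha\le2+\theta$, then $I_2=\infty$, and memory can last for a time $e^{cN}$ at any positive strength.

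For $\theta=0$ and $\alpha>2$, the two thresholds for $\beta\gamma$ in Proposition~\ref{prop:dfr} are
\[
\frac1\ell=\frac{\alpha-2}b\qquad\text{and}\qquad\frac1{\ell_*}=\frac{\alpha-2}b\Bigl(1+\frac1{\alpha-2}\Bigr)^{\alpha-2}.
\]
Their ratio is less than $e$ and tends to $1$ as $\alpha\downarrow2$.

\subsection{Benchmark mixed law: the first term cannot be dropped}

Let $\varphi=\Leb+\sum_{n\ge1}n\,\delta_{n+2^{-n}}$ and $\chi=\sum_{n\ge1}\bP(n)^{-1}\delta_n$. Then $I_1=\infty$, whereas
\[
I_2=\sum_{n\ge1}\frac1{\bP(n)}\int_n^\infty\bP(x)\,dx\le\sum_{n\ge1}(2^{-n}+e^{-n})<\infty .
\]
All cycles have exponential moments, but Lemma~\ref{lem:osc} rules out a size-independent rate at every positive strength.

\section{Conclusion}

Under Assumptions~\ref{A1}--\ref{A3}, weakly interacting networks converge from admissible initial laws at a size-independent rate exactly when the Lorden-type tail function is integrable against the gap $Q-\varphi$. The proof constructs both the stationary law and the coupling.

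Two questions remain open here. The general proof does not identify the largest permissible strength; Proposition~\ref{prop:dfr} brackets it only for additive interaction, decreasing hazard rates and young initial laws. Also, the obstructions use complete interaction graphs, so weaker conditions may suffice on a fixed sparse graph.

\appendix
\section{Benchmark table}\label{app}

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{4.3cm}|p{3.4cm}|p{5.8cm}|}
\hline
\textbf{Benchmark}&\textbf{Condition \eqref{IC}}&\textbf{Obstruction when it fails}\\\hline
Additive interaction&$\E\zeta^2<\infty$&Memory for a time $e^{cN}$\\\hline
Proportional hazards&$\E\zeta\log^+\zeta<\infty$&Memory for a time $e^{cN}$\\\hline
Pareto, gap of order $x^\theta$&$\alpha>2+\theta$&Memory for a time $e^{cN}$\\\hline
Mixed law&Fails, with $I_2<\infty$&Oscillations in the limit $N\to\infty$\\\hline
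\end{tabular}
\end{center}

\end{document}
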